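# The Update Order Decides Whether Federated PPO with Gaussian Policies Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated Proximal Policy Optimization (PPO), a client can update its critic before its actor (the baseline) or after it (FedRAC). Xie and Song argued for the second order by comparing two upper bounds on the best iterate. We replace this comparison by a linear last-iterate rate and by lower bounds. FedRAC reaches accuracy $\varepsilon$ above an explicit floor in $O(H\log(H/\varepsilon))$ rounds, where $H$ is the effective horizon. The result accounts for the lag of the shared critic, and it covers Gaussian policies without any concavity of the action values. Heterogeneity enters only through a covariance, which can be zero for very different clients. In contrast, the Gaussian baseline can lose a constant fraction of the optimal return forever. This happens under arbitrarily small heterogeneity, from an open set of initial means, and for every penalty and variance schedule, on instances where FedRAC has no floor. For Softmax policies there is no such gap: the worst-case floors of the two orders agree up to a constant.

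## 1 Introduction

Global convergence is well understood for centralized PPO with Softmax policies. Liu et al. [2] proved a sublinear rate for neural networks, and growing step sizes give linear rates [3–6]. For continuous actions, Ju and Lan [7] obtain global optimality under a convexity condition and stationarity otherwise. In Federated Reinforcement Learning (FRL), Yang et al. [8] treat clients with common dynamics. Jin et al. [9] and Labbi et al. [10] allow different dynamics and prove near-optimality for tabular policies. He and Joshi [11] bound the loss from policy averaging by the dispersion of the local policies.

Xie and Song [1] asked which of the two networks a client should update first. Their Theorem 4.8 bounds the error of the best iterate. A heterogeneity term $\kappa$ appears for the baseline and not for FedRAC, and the resulting Softmax rate contains terms of order $T^{-1/2}$.

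That theorem leaves four gaps. First, its FedRAC hypothesis forces the evaluation tolerance to be at least $\sqrt8R_w$, where $R_w$ is the critic radius, even with exact critics and identical clients. Second, FedRAC uses a critic trained for the previous policy, and this lag is absorbed into the assumed error. Third, the Gaussian case fits the critic by a function that is affine in the action and pays for the misfit. Fourth, a difference between two upper bounds does not show that either algorithm is better.

This paper addresses all four. Its contributions are as follows.

- We prove that the last iterate of FedRAC converges at the rate $\gamma^{T/2}$ to an explicit floor, for both Softmax and Gaussian policies (Theorem 4.6). The action values may be multimodal.
- We prove that the Gaussian baseline has no comparable guarantee under any schedule. We also show that every method that communicates only through its actors needs exponentially many bits in the action dimension (Theorem 5.1).
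- We show that the order does not affect the worst-case floor of Softmax policies beyond a constant. Both orders reach that floor in the last iterate after a number of rounds polylogarithmic in the accuracy (Theorem 4.7).

To our knowledge, these are the first results that separate the two orders. Table 1 summarizes them.

**Table 1.** Worst-case floors with exact fits and the best schedule, for $\gamma\ge1/2$. The covariance $\Gamma$ is defined in Section 4.2.

| Policy | Baseline (critic first) | FedRAC (actor first) |
|---|---|---|
| Softmax | $\Theta(H\Gamma)$ | $\Theta(H\Gamma)$ |
| Gaussian | $\Theta(H)$, even if $\Gamma=0$ and $\kappa$ is arbitrarily small | $O(H^2\Gamma)$, and $\Theta(H\Gamma)$ with a one-step critic target |

## 2 Problem Formulation

### 2.1 RL Problem and PPO

Client $n\in[N]$ faces the Markov decision process $(\mathcal S,\mathcal A,\mu,P_n,r,\gamma)$, with a measurable state space, rewards in $[0,1]$, and $H=1/(1-\gamma)$. For a stationary policy $\pi$, its value functions are $V_n^\pi$ and $Q_n^\pi$. We use the operator notation
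$$(\pi u)(s)=\mathbb E_{a\sim\pi(\cdot|s)}u(s,a),\qquad (P_nv)(s,a)=\mathbb E_{s'\sim P_n(\cdot|s,a)}v(s').$$
Given a critic $Q$ and a penalty $\beta_t>0$, PPO moves from $\pi_t$ to the member of the policy family that maximizes, at each state,
$$(\pi Q)(s)-\beta_tD_{KL}\big(\pi(\cdot|s)\,\|\,\pi_t(\cdot|s)\big).\tag{1}$$

### 2.2 FRL Problem

The clients have weights $q_n\ge0$ summing to one. Put
$$P=\sum_nq_nP_n,\qquad \bar Q^\pi=\sum_nq_nQ_n^\pi,\qquad \bar V^\pi=\sum_nq_nV_n^\pi=\pi\bar Q^\pi.$$
The goal is one shared stationary policy that maximizes $\eta(\pi)=\mathbb E_\mu\bar V^\pi$.

## 3 Federated PPO under the Two Update Orders

### 3.1 Value Function and Policy Parameterization

The critic $Q^w$ and the actor $f_\theta$ are bounded measurable functions, for example neural networks. Write $f_t=f_{\theta^t}$.

*Softmax policies.* Here $\mathcal A$ is finite and $\pi_t\propto\exp(f_t/\tau_t)$. We set $\ell=2+\log|\mathcal A|$, $f_0=0$ and $\tau_0=1/\ell$. Let $\Pi$ be the set of all stationary policies, and let $\eta^\star=\sup_\Pi\eta$.

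*Gaussian policies.* Here $\mathcal A=\mathbb R^d$ and $\pi_t(\cdot|s)=\mathcal N(f_t(s),\sigma_t^2I)$, with $f_t(s)\in\mathcal M=[-1,1]^d$. Our lower bounds allow any sequence $\sigma_t>0$. Our upper bounds use a constant $\sigma$, and then $\Pi$ denotes the policies that play, at each state, any mixture of the laws $\mathcal N(m,\sigma^2I)$ with $m\in\mathcal M$. Let $\eta^\star$ be the supremum of $\eta$ over all stationary policies with actions in $\mathcal M$.

### 3.2 Policy Improvement

A client fits its actor to the solution $U_t(Q)$ of (1). For Softmax policies,
$$U_t(Q)=(1-h_t)f_t+h_tQ,\qquad h_t=\frac{\tau_t}{\tau_t+\beta_t},\qquad\tau_{t+1}=(1-h_t)\tau_t.\tag{2}$$
For Gaussian policies, with ties broken lexicographically,
$$U_t(Q)(s)=\operatorname*{arg\,max}_{m\in\mathcal M}\Big\{\mathbb E_{a\sim\mathcal N(m,\sigma_{t+1}^2I)}Q(s,a)-\frac{\beta_t}{2\sigma_t^2}\|m-f_t(s)\|_2^2\Big\}.\tag{3}$$

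In [1], problem (1) is replaced by a regression of log-probabilities. The two agree for Softmax policies but not for Gaussian ones. With constant variance and a free normalizing constant, the regression moves the mean by $\sigma^2/\beta_t$ times the gradient of the smoothed critic. It therefore stops at every local maximum, even with a single client. For this reason we analyze (1) itself.

### 3.3 Policy Evaluation

As in [1], client $n$ fits its critic to $Q_n^{\pi_t}$ in round $t$. Where stated, we also consider the *one-step target* $r+\gamma P_n\pi_tQ^{w^t}$, started from $Q^{w^0}=0$.

### 3.4 FedRAC and the Baseline

**Algorithm 1** (from [1], with all clients participating). For $t=0,\dots,T-1$:

1. The server broadcasts $\theta^t$ and $w^t$.
2. Each client $n$ performs one of the following.
   - *Baseline:* fit the critic $w_n^{t+1}$, then fit $\theta_n^{t+1}$ to $U_t(Q^{w_n^{t+1}})$.
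   - *FedRAC:* fit $\theta_n^{t+1}$ to $U_t(Q^{w^t})$, then fit the critic $w_n^{t+1}$.
3. The server sets $\theta^{t+1}=\sum_nq_n\theta_n^{t+1}$ and $w^{t+1}=\sum_nq_nw_n^{t+1}$.

Let $j=1$ for the baseline and $j=2$ for FedRAC. The critic that produces $\pi_{t+1}$ was trained for $\pi_k$, where $k=t+1-j$. With the default target, FedRAC obtains $w^0$ from one preliminary evaluation of $\pi_0$, and we set $\pi_{-1}=\pi_0$. We abbreviate $\bar Q_t=\bar Q^{\pi_t}$ and $\bar V_t=\bar V^{\pi_t}$.

## 4 Theoretical Analysis

Section 4.1 controls one policy update, Section 4.2 describes what averaging does, and Section 4.3 gives the rates.

### 4.1 Error Propagation

The symbol $\|\cdot\|$ denotes either the supremum norm or the following weaker seminorm. Let $\mathcal D$ be the set of state distributions reachable from $\mu$ under $P$ by finite, possibly empty, sequences of policies in $\Pi$. For functions $v(s)$ and $u(s,a)$, put
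$$\|v\|=\sup_{\nu\in\mathcal D}\mathbb E_\nu|v|,\qquad\|u\|=\sup_{\nu\in\mathcal D,\,\pi\in\Pi}\mathbb E_\nu\,\pi|u|.$$
For vector-valued $v$, $|v|$ is the Euclidean length. Both choices are monotone and satisfy $\|\pi u\|\le\|u\|$ for $\pi\in\Pi$, $\|Pv\|\le\|v\|$, and $\mathbb E_\mu|v|\le\|v\|$.

The seminorm is controlled by mean-square errors. If the distributions in its definition have densities of $L^2(\rho)$ norm at most $\psi$ with respect to a training distribution $\rho$, then $\|u\|\le\psi\|u\|_{L^2(\rho)}$.

**Assumption 4.1** (Fitting Errors). Let $\hat f_n$ and $\hat Q_n$ be the actor and critic targets of client $n$. In every round,
$$\sum_nq_n\|f_{\theta_n^{t+1}}-\hat f_n\|+\Big\|f_{t+1}-\sum_nq_nf_{\theta_n^{t+1}}\Big\|\le\epsilon,$$
$$\sum_nq_n\|Q^{w_n^{t+1}}-\hat Q_n\|+\Big\|Q^{w^{t+1}}-\sum_nq_nQ^{w_n^{t+1}}\Big\|\le\dot\epsilon.$$

The second term in each line is zero for linear models. For networks it is at most twice the linearization error, because linearized networks commute with averaging. We speak of *exact fits* when $\epsilon=\dot\epsilon=0$.

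For Softmax policies set $\varrho_t=\tau_t/(7H)$ and $L=2$. For Gaussian policies set $\varrho_t=\sigma^2/(2d)$, and let $L$ be a common Lipschitz constant of the maps $m\mapsto\mathbb E_{a\sim\mathcal N(m,\sigma^2I)}\bar Q^\pi(s,a)$. By Pinsker's inequality, $L=H/(2\sigma)$ is always valid.

**Lemma 4.2** (Error Propagation). *Suppose that in every round $\beta_t\le\varrho_t$ and some function $Q$ satisfies*
$$\|Q-\bar Q_k\|\le\dot\epsilon,\qquad\|f_{t+1}-U_t(Q)\|\le\epsilon.\tag{4}$$
*Then*
$$g_t:=\sup_{\pi\in\Pi}\big\|\big((\pi-\pi_{t+1})\bar Q_k\big)_+\big\|\le\beta_t/\varrho_t+2\dot\epsilon+L\epsilon.$$

The proof is in Appendix A.

### 4.2 Aggregation Error

**Definition 4.3** (Heterogeneity). With suprema over all stationary policies, let
$$\kappa=\sup_{\pi,n,i}\|Q_n^\pi-Q_i^\pi\|_\infty,\qquad\zeta=\sup_{n,i,s,a}\mathrm{TV}\big(P_n(\cdot|s,a),P_i(\cdot|s,a)\big),$$
$$C^\pi=\frac\gamma2\sum_{n,i}q_nq_i(P_n-P_i)(V_n^\pi-V_i^\pi),\qquad\Gamma=\sup_\pi\|C^\pi\|.$$

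Here $\kappa$ is the uniform version of the heterogeneity level of [1]. The function $C^\pi$ is $\gamma$ times the covariance, across clients, between the next transition and the value that follows it.

**Lemma 4.4** (Aggregation).

*(a) For every $\pi$, $\bar Q^\pi=r+C^\pi+\gamma P\bar V^\pi$. Moreover, $\Gamma\le\zeta\kappa$.*

*(b) Under Assumption 4.1, condition (4) holds for FedRAC with either policy family, and for the baseline with Softmax policies.*

The proof is in Appendix B.

**Remark 4.5.** The covariance can vanish while $\kappa$ is of order $H$, as it does in Section 5. It also vanishes whenever the state includes the time step and the kernels of different steps are independent under $n\sim q$. Part (b) omits the Gaussian baseline because (3), unlike (2), is not affine in the critic.

### 4.3 Global Convergence

**Theorem 4.6** (Global Convergence Rate). *Suppose that Assumption 4.1 holds and $0<\beta_t\le\varrho_t\gamma^{2t+2}/H$. Run FedRAC with Softmax or Gaussian policies ($j=2$), or the baseline with Softmax policies ($j=1$). Then for every $\pi^*\in\Pi$ and every $T$,*
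$$\eta(\pi^*)-\eta(\pi_T)\le2H\gamma^{\lfloor T/j\rfloor}+H^2\big(4\Gamma+2\dot\epsilon+L\epsilon\big).$$

Appendix C gives the proof. It adapts the analysis of approximate policy iteration [12, 13] to a lagged, averaged critic. The idea that large steps imitate policy iteration appears in [3, 5].

The lag costs a factor of two in the number of rounds. That number does not depend on the state space, on $d$, or on $\sigma$.

Suppose also that all $Q_n^\pi(s,\cdot)$ are $L_0$-Lipschitz. Then $L=L_0$ is valid. By the performance difference lemma, adding Gaussian noise to the actions of any policy changes $\eta$ by at most $HL_0\sigma\sqrt d$. So with $\Gamma=0$, exact fits and $\sigma=\varepsilon/(2HL_0\sqrt d)$, Gaussian FedRAC satisfies
$$\eta^\star-\eta(\pi_T)\le\varepsilon\quad\text{after}\quad T=O\big(H\log(H/\varepsilon)\big)\text{ rounds, for every }\kappa.\tag{5}$$

The next result removes one factor $H$ from the heterogeneity term and shows that what remains is necessary.

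**Theorem 4.7** (Sharp Floors). *Suppose that Assumption 4.1 holds.*

*(a) Consider Softmax policies, either order, and the supremum norm. Let $0<\delta\le1/e$ and $T\ge200H^2\ell\log^2(1/\delta)$. Put $h=1-\delta^{1/T}$ and $\beta_t=\tau_t(1-h)/h$. If $\Gamma+2\dot\epsilon+2\epsilon/h\le\delta$, then*
$$\eta^\star-\eta(\pi_T)\le11H\delta.$$

*(b) Consider Gaussian FedRAC with the one-step target and the penalties of Theorem 4.6. Let $L$ be a Lipschitz constant of the smoothed critics $Q^{w^t}$. For every $\pi^*\in\Pi$ and $T\ge1$,*
$$\eta(\pi^*)-\eta(\pi_T)\le3H\gamma^{\lfloor(T-1)/2\rfloor}+2H\Gamma+3H^2(2\dot\epsilon+L\epsilon).$$

*(c) For each value $\Gamma\in(0,\gamma^2/2]$ in the supremum norm, and each policy family, there is a two-client instance with the following property. With exact fits and $f_0=0$, FedRAC with either target and the Softmax baseline satisfy $\eta^\star-\eta(\pi_t)\ge H\Gamma/2$ for all $t$ and all schedules.*

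Appendix D gives the proof. Part (a) builds on two known observations. The logits are an average of past critics [6, 14], and the exact continuous-time flow follows the path of entropy-regularized optima [15]. We show that the discrete iterates stay close to this path in Bellman residual, despite lag and persistent errors. In part (b), the averaged one-step targets solve the MDP with kernel $P$, as in QAvg [9].

## 5 Effectiveness of the Reversed Order: Lower Bounds

We now show that the case missing from Theorem 4.6 fails. The instances below have three states, two equally weighted clients, Lipschitz action values, and $\Gamma=0$. FedRAC therefore satisfies (5) on all of them.

Call a protocol *actor-only* if, in each round, each client uploads only a policy described by $B\ge1$ bits. Local computation, aggregation and shared randomness are unrestricted. The baseline with exact evaluation and finite-precision actors acts as such a protocol, because every client overwrites the shared critic before using it.

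**Theorem 5.1** (Separation of the Two Orders). *Consider Gaussian policies and exact fits.*

*(a) For each $u\in(0,1/50]$ there are an instance with $d=2$, $\zeta\le u$ and $\kappa\le Hu$, and a neighborhood $\mathcal U$ of the origin, such that the following holds. For every initial mean in $\mathcal U$ and all positive sequences $(\beta_t)$ and $(\sigma_t)$, the baseline satisfies*
$$\eta^\star-\eta(\pi_t)\ge\gamma H/10\qquad\text{for all }t.$$

*(b) For each $\kappa\in(0,\gamma H/3]$ there is an instance with $d=1$ and heterogeneity $\kappa$ on which the baseline satisfies $\eta^\star-\eta(\pi_t)\ge\kappa/5$ for all $t$, from every initial mean in $[-1,1/5]$. This holds even if each client chooses its own penalties and variances and the server uses arbitrary convex weights in each round.*

*(c) Let $0<\kappa_0\le\min\{\gamma H,L_0\}$. Suppose that a $T$-round actor-only protocol, $T\ge1$, has error below $\kappa_0/4$ with probability at least $2/3$ on every such three-state instance with $\kappa\le\kappa_0$ and $L_0$-Lipschitz action values. Then $TB=\Omega(\lfloor L_0/\kappa_0\rfloor^d)$.*

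*Parts (a) and (b) also hold for the one-step target.*

Appendix E gives the proof.

**Remark 5.2.** Averaged proximal steps are known to be biased in convex federated optimization [16], where a larger penalty reduces the bias. Here no penalty helps. A large penalty makes the search local, while a small one sends the clients to different modes, whose average is poor.

Part (a) applies with high probability to random initializations whose output tends to zero with the width, as in [1]. Part (b) covers client sampling. In part (c) the critic itself is large. Both orders pay to transmit it, but only FedRAC uses it.

## 6 Conclusions and Limitations

The effect of the update order depends on the policy family. The Softmax update is affine in the critic, so with exact fits reversing the order only adds a lag. The Gaussian update is not affine. There FedRAC converges linearly to a floor governed by $\Gamma$, whereas the baseline can keep an error of order $H$.

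The results have several limitations.

- As in [1], the fitting errors are assumed rather than derived from samples, and the upper bounds use full participation.
- Our mean-square version needs coverage of all reachable distributions. This is stronger than the optimal-policy coverage assumed in [1]. Theorem 4.7(a) needs uniform errors.
- Update (3) is a global maximization over $\mathcal M$. It is a line search in the case $d=1$ analyzed in [1], but it can be expensive for large $d$.
- We do not know whether the term $H^2\Gamma$ is necessary for Gaussian FedRAC with the default critic target.

## References

[1] Z. Xie and S. Song. The actor-critic update order matters for PPO in federated reinforcement learning. arXiv:2506.01261, 2025.

[2] B. Liu, Q. Cai, Z. Yang, and Z. Wang. Neural trust region/proximal policy optimization attains globally optimal policy. NeurIPS, 2019.

[3] J. Bhandari and D. Russo. On the linear convergence of policy gradient methods for finite MDPs. AISTATS, 2021.

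[4] C. Alfano, R. Yuan, and P. Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. NeurIPS, 2023.

[5] E. Johnson, C. Pike-Burke, and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. NeurIPS, 2023.

[6] P. Nanda and Z. Chen. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671, 2026.

[7] C. Ju and G. Lan. Policy optimization over general state and action spaces. arXiv:2211.16715, 2022.

[8] T. Yang, S. Cen, Y. Wei, Y. Chen, and Y. Chi. Federated natural policy gradient and actor critic methods for multi-task reinforcement learning. NeurIPS, 2024.

[9] H. Jin, Y. Peng, W. Yang, S. Wang, and Z. Zhang. Federated reinforcement learning with environment heterogeneity. AISTATS, 2022.

[10] S. Labbi, P. Mangold, D. Tiapkin, and E. Moulines. On global convergence rates for federated softmax policy gradient under heterogeneous environments. AISTATS, 2026.

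[11] Z. He and G. Joshi. FedGuide: Diffusion prior alignment and value baseline guidance for heterogeneous federated reinforcement learning. arXiv:2609.18964, 2026.

[12] D. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[13] R. Munos. Error bounds for approximate policy iteration. ICML, 2003.

[14] N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, and M. Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. NeurIPS, 2020.

[15] J. Müller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.

[16] R. Pathak and M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. NeurIPS, 2020.

[17] A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2):385–390, 1992.

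## Appendices

### A Proof of Lemma 4.2

*Gaussian policies.* Let $\hat\pi$ be the Gaussian policy with mean $U_t(Q)$. The penalty in (3) lies in $[0,2d\beta_t/\sigma^2]$. Hence $(\pi-\hat\pi)Q\le\beta_t/\varrho_t$ for every Gaussian with mean in $\mathcal M$, and so for every mixture $\pi\in\Pi$. Write
$$(\pi-\pi_{t+1})\bar Q_k=(\pi-\hat\pi)Q+(\pi-\hat\pi)(\bar Q_k-Q)+(\hat\pi-\pi_{t+1})\bar Q_k.$$
By (4), the last two terms have norms at most $2\dot\epsilon$ and $L\epsilon$.

*Softmax policies.* Since $g_t\le H$, we may assume $\dot\epsilon+2\epsilon\le H$. As $h_t\ge1/2$, (2) and (4) give
$$\|f_{t+1}\|\le(1-h_t)\|f_t\|+h_t(H+\dot\epsilon+2\epsilon).$$
So $\|f_t\|\le2H$ for all $t$, and therefore
$$\|f_{t+1}-\bar Q_k\|\le3H(1-h_t)+\dot\epsilon+\epsilon.$$
A Softmax policy satisfies $(\pi-\pi_{t+1})f_{t+1}\le\tau_{t+1}\log|\mathcal A|\le1-h_t$. Thus $g_t\le7H(1-h_t)+2\dot\epsilon+2\epsilon$. The claim follows from $1-h_t\le\beta_t/\tau_t$. ∎

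### B Proof of Lemma 4.4

(a) Averaging the Bellman equations gives $\bar Q^\pi=r+\gamma\sum_nq_nP_nV_n^\pi$. Expanding the definition gives $C^\pi=\gamma\sum_nq_nP_nV_n^\pi-\gamma P\bar V^\pi$. This proves the identity. The bound follows from $|(P_n-P_i)(V_n^\pi-V_i^\pi)|\le2\zeta\kappa$.

(b) For FedRAC take $Q=Q^{w^t}$. All clients then have the actor target $U_t(Q)$. For the Softmax baseline take $Q=\sum_nq_nQ^{w_n^{t+1}}$. Since (2) is affine, the actor targets average to $U_t(Q)$. In both cases (4) follows from Assumption 4.1 and the triangle inequality. ∎

### C Proof of Theorem 4.6

By Lemma 4.4(a), any two policies satisfy
$$\|(\bar Q^{\pi'}-\bar Q^\pi)_+\|\le2\Gamma+\gamma\|(\bar V^{\pi'}-\bar V^\pi)_+\|.\tag{6}$$
Let $X=\|(\bar Q_k-\bar Q_{t+1})_+\|$. We have
$$\bar V_k-\bar V_{t+1}=(\pi_k-\pi_{t+1})\bar Q_k+\pi_{t+1}(\bar Q_k-\bar Q_{t+1}).$$
So (6) gives $X\le2\Gamma+\gamma(g_t+X)$, that is, $X\le H(2\Gamma+\gamma g_t)$.

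Let $D_t=\|(\bar V^{\pi^*}-\bar V_t)_+\|\le H$, and decompose
$$\bar V^{\pi^*}-\bar V_{t+1}=\pi^*(\bar Q^{\pi^*}-\bar Q_k)+(\pi^*-\pi_{t+1})\bar Q_k+\pi_{t+1}(\bar Q_k-\bar Q_{t+1}).$$
Using (6), the identity $1+\gamma H=H$, and Lemmas 4.2 and 4.4(b),
$$D_{t+1}\le2\Gamma+\gamma D_k+g_t+X\le\gamma D_{t+1-j}+\gamma^{2(t+1)}+H(4\Gamma+2\dot\epsilon+L\epsilon).$$
Apply this $K=\lfloor T/j\rfloor$ times, starting from $t+1=T$. Since $T-ji\ge K-i$,
$$\sum_{i<K}\gamma^i\gamma^{2(T-ji)}\le\gamma^K\sum_{i<K}\gamma^{K-i}\le H\gamma^K.$$
Hence $D_T\le2H\gamma^K+H^2(4\Gamma+2\dot\epsilon+L\epsilon)$. Finally, $\eta(\pi^*)-\eta(\pi_T)\le D_T$. ∎

### D Proof of Theorem 4.7

**Part (a).** The schedule gives $h_t=h$ and $\tau_{t+1}=h\beta_t$. Put
$$x_t=\ell\tau_t=(1-h)^t,\qquad b=\Gamma+2\dot\epsilon+2\epsilon/h,\qquad\nu=hH^2\ell.$$
Then $b\le\delta=x_T\le x_t$ for $t\le T$. From $hT\le\log(1/\delta)$ we get $\nu\le1/200$, $\nu hT\le1/200$ and $h\le1/400$.

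Define $G_t$ by $f_{t+1}=(1-h)f_t+hG_t$, so that $\pi_{t+1}\propto\pi_t\exp(G_t/\beta_t)$. Let $R_tG=r+\gamma P\pi_tG-G$. By (4), $\|G_t-\bar Q_k\|\le\dot\epsilon+\epsilon/h$. Since $R_k\bar Q_k=-C^{\pi_k}$,
$$\|R_kG_t\|\le b.\tag{7}$$

*Step 1: a recursion for the soft Bellman residual.* Let
$$v_t=\tau_t\log\sum_ae^{f_t(\cdot,a)/\tau_t},\qquad e_t=r+\gamma Pv_t-f_t.$$
Then $f_t=v_t+\tau_t\log\pi_t$. Averaging this identity at time $t+1$ over $\pi_t$ gives
$$v_{t+1}=(1-h)v_t+h\pi_tG_t+\tau_{t+1}D_{KL}(\pi_t\|\pi_{t+1}).$$
Consequently,
$$e_{t+1}=(1-h)e_t+hR_tG_t+\gamma\tau_{t+1}PD_{KL}(\pi_t\|\pi_{t+1}).\tag{8}$$

*Step 2: small residuals imply small advantages.* For bounded $G$, put $W=H(\|e_t\|+\|R_tG\|+x_t)$. We claim that
$$G-v_t\le W,\qquad\pi_t(G-v_t)^2\le W^2.\tag{9}$$
Indeed,
$$(I-\gamma P\pi_t)(G-f_t)=e_t-R_tG+\gamma\tau_tP\pi_t\log\pi_t,$$
so $\|G-f_t\|\le H(\|e_t\|+\|R_tG\|+\gamma x_t)=W-x_t$. Under $\pi_t$, the event $-\log\pi_t>z$ has probability at most $|\mathcal A|e^{-z}$. Thus $-\log\pi_t$ is stochastically dominated by $\log|\mathcal A|$ plus a standard exponential variable, and $\pi_t(\log\pi_t)^2\le\ell^2$. Both claims now follow from $G-v_t=(G-f_t)+\tau_t\log\pi_t$.

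*Step 3: induction.* We show that
$$\|e_t\|\le4x_t\quad(t\le T),\qquad\|R_tG_t\|\le b+50\nu x_t\quad(t<T).\tag{10}$$
At $t=0$ we have $\|e_0\|\le2$, and the second bound follows from (7).

Assume (10) up to time $t<T$, and let $Y=(G_t-v_t)/\beta_t$. Since $\|R_tG_t\|\le2x_t$, (9) gives $Y\le y$ and $\pi_tY^2\le y^2$, where
$$y=7Hx_t/\beta_t\le7.1\nu/H\le0.04.$$
Because $e^z-1-z\le z^2$ for $z\le1$,
$$D_{KL}(\pi_t\|\pi_{t+1})=\log\pi_te^Y-\pi_tY\le y^2.$$
The last term of (8) is therefore at most $h\beta_ty^2\le50h\nu x_t$, and
$$\|e_{t+1}\|\le(1-h)\|e_t\|+hb+100h\nu x_t.$$
The same inequality holds at earlier times. Unrolling it gives
$$\|e_{t+1}\|\le2x_{t+1}+b+100\nu hTx_t\le4x_{t+1}.$$

For the baseline, the second bound in (10) follows directly from (7). For FedRAC, (7) gives $\|R_tG_{t+1}\|\le b$, so (9) gives $\pi_t(G_{t+1}-v_t)^2\le(6Hx_t)^2$. Also,
$$\chi^2(\pi_{t+1}\|\pi_t)\le\frac{\pi_t(e^Y-1)^2}{(\pi_te^Y)^2}\le e^{4y}y^2\le(8\nu/H)^2.$$
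By Cauchy–Schwarz, $|(\pi_{t+1}-\pi_t)G_{t+1}|\le48\nu x_t\le50\nu x_{t+1}$. Since $R_{t+1}G-R_tG=\gamma P(\pi_{t+1}-\pi_t)G$, the induction is complete.

*Step 4: from residuals to returns.* By Lemma 4.4(a), every policy $\pi$ satisfies
$$(I-\gamma\pi P)(\bar V^\pi-v_T)=\pi(e_T+C^\pi)+(\pi f_T-v_T).$$
The first term on the right is at most $5\delta$ in absolute value. The second is nonpositive, and it is at least $-\delta$ when $\pi=\pi_T$. Hence $\bar V^\pi\le v_T+5H\delta$ for every $\pi$, while $\bar V_T\ge v_T-6H\delta$. This proves (a).

**Part (b).** Write $Q_t=Q^{w^t}$ and $E=2\dot\epsilon+L\epsilon$. Then
$$Q_{t+1}=r+\gamma P\pi_tQ_t+\xi_t,\qquad\|\xi_t\|\le\dot\epsilon.$$
We define $Q_{T+1}$ by this formula with $\xi_T=0$. Let
$$X_t=\|(Q_t-Q_{t+1})_+\|,\qquad Y_t=\sup_{\pi\in\Pi}\|(\pi Q_{t-1}-\pi_tQ_t)_+\|.$$
The Gaussian argument of Appendix A, applied to $Q_t$ itself, gives $Y_{t+1}\le\gamma^{2t+2}/H+L\epsilon+X_t$. The critic recursion gives $X_0\le\dot\epsilon$ and $X_t\le\gamma Y_t+2\dot\epsilon$ for $t\ge1$. Solving these inequalities,
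$$Y_t\le\gamma^t+HE,\qquad X_t\le\gamma^{t+1}+HE.$$

Let $\tilde Q^\pi$ and $\tilde V^\pi$ be the value functions under the kernel $P$, and put $D_t=\|(\tilde Q^{\pi^*}-Q_t)_+\|$. Then $D_0,D_1\le H+\dot\epsilon$, and
$$D_{t+1}\le\gamma D_{t-1}+\gamma Y_t+\dot\epsilon\le\gamma D_{t-1}+\gamma^{t+1}+HE.$$
Hence $D_t\le2H\gamma^{\lfloor t/2\rfloor}+H^2E$. Now decompose
$$\tilde V^{\pi^*}-\tilde V^{\pi_T}=\pi^*(\tilde Q^{\pi^*}-Q_{T-1})+(\pi^*Q_{T-1}-\pi_TQ_T)+\pi_T(I-\gamma P\pi_T)^{-1}(Q_T-Q_{T+1}).$$
Its positive part has norm at most
$$D_{T-1}+Y_T+HX_T\le3H\gamma^{\lfloor(T-1)/2\rfloor}+3H^2E.$$
Finally, for $\pi\in\Pi$, the difference $\bar V^\pi-\tilde V^\pi=(I-\gamma\pi P)^{-1}\pi C^\pi$ has norm at most $H\Gamma$. Applying this to $\pi^*$ and $\pi_T$ proves (b).

**Part (c).** Take two equally weighted clients, labeled $\pm$, and states $s_0,z_+,z_-,\top,\bot$. The process starts at $s_0$. The states $\top$ and $\bot$ are absorbing, and the reward is $1$ at $\top$ and $0$ elsewhere. Use $\mathcal A=\{-1,1\}$ or $\mathcal A=\mathbb R$, and let $\bar a$ be $a$ clipped to $[-1,1]$.

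At $s_0$, client $\pm$ moves to $z_\pm$ with probability $1-\gamma$ and otherwise stays. At either of $z_+$ and $z_-$, client $\pm$ moves to $\top$ with probability $\xi(1\pm\bar a)/2$ and otherwise to $\bot$. Here $\xi\in(0,1]$.

The function $C^\pi$ vanishes outside $s_0$. At $s_0$ it equals $\frac{\gamma^2\xi}4\big(\mathbb E_{\pi(\cdot|z_+)}\bar a-\mathbb E_{\pi(\cdot|z_-)}\bar a\big)$, so $\Gamma=\gamma^2\xi/2$.

At $z_\pm$ the averaged critic is constant in $a$ under both targets. The algorithms therefore keep $\mathbb E\bar a=0$ there and earn half of $\eta^\star=\gamma^2H\xi/(1+\gamma)$. The gap is $H\Gamma/(1+\gamma)\ge H\Gamma/2$. ∎

### E Proof of Theorem 5.1

The states are $s_0,\top,\bot$, with $\top$ and $\bot$ as in Appendix D. From the initial state $s_0$, client $\pm$ moves to $\top$ with probability $p_\pm(a)$ and otherwise to $\bot$. Then
$$Q_\pm^\pi(s_0,a)=\gamma Hp_\pm(a),\qquad\zeta=\|p_+-p_-\|_\infty,\qquad\kappa=\gamma H\zeta.$$
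The values of $\top$ and $\bot$ are the same for both clients, so $\Gamma=0$.

In (a) and (b), $p_\pm$ is obtained from a function $g_\pm$ by a common increasing affine map. Let $\phi_\pm$ be the convolution of $g_\pm$ with $\mathcal N(0,\sigma^2I)$. If the current mean at $s_0$ is $m$, client $\pm$ returns a maximizer over $\mathcal M$ of
$$\phi_\pm(\cdot)-\tfrac\lambda2\|\cdot-m\|_2^2\tag{11}$$
for some $\lambda,\sigma>0$. With the one-step target, the local critics at $s_0$ are a common nonnegative multiple of $p_\pm$, so either (11) applies or the mean does not move. It thus suffices to find a set of poor means that is invariant for all $\lambda$ and $\sigma$.

**Part (a).** Let $A(x)=\min\{|x|,1\}$ and $\omega=(2/u)\log(4/u)\ge100$. Define
$$g_\pm(x,y)=\cos x+A(x\pm2u)\cos(\omega y),\qquad p_\pm=(2+g_\pm)/4.$$
Then $p_\pm\in[0,1]$ and $\zeta\le u$. We show that
$$\mathcal U=\{(x,y):|x|\le u,\ |y|\le\sqrt u/\omega\}$$
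is invariant.

Let $A_\sigma$ be the Gaussian smoothing of $A$. It is positive, even, $1$-Lipschitz, and nondecreasing on $[0,\infty)$. With $\bar\vartheta=e^{-\omega^2\sigma^2/2}$,
$$\phi_\pm(x,y)=e^{-\sigma^2/2}\cos x+\bar\vartheta A_\sigma(x\pm2u)\cos(\omega y).$$
Fix $m=(m_1,m_2)\in\mathcal U$, and let $(x_\pm,y_\pm)$ maximize (11).

*The second coordinate.* Comparing $y_\pm$ with $0$ gives $|y_\pm-m_2|\le|m_2|$, so $\omega|y_\pm|<\pi$. Comparing it with $m_2$ gives $\cos(\omega y_\pm)\ge\cos(\omega m_2)$. Hence $|y_\pm|\le|m_2|$.

Put $\vartheta_\pm=\bar\vartheta\cos(\omega y_\pm)$ and $\alpha=e^{-\sigma^2/2}/4$. Then $0\le\vartheta_\pm\le\bar\vartheta$ and
$$|\vartheta_+-\vartheta_-|\le\bar\vartheta u/2\le2u\alpha.\tag{12}$$

*The first coordinate.* For $0\le\vartheta\le\bar\vartheta$ and $|c|\le u$, consider the maximization over $[-1,1]$ of
$$F_\vartheta(x)-\tfrac\lambda2(x-c)^2,\qquad F_\vartheta(x)=e^{-\sigma^2/2}\cos x+\vartheta A_\sigma(x+2u).$$
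A point $x<-2u$ is strictly worse than its reflection $-4u-x$. A point of $[-2u,-u)$ is strictly worse than $-u$. So every maximizer lies in $[-u,1]$.

The distributional second derivative of $A$ is $2\delta_0-\delta_1-\delta_{-1}$. Hence $A_\sigma''(z)\le\sigma^{-1}e^{-u^2/(2\sigma^2)}$ for $z\ge u$. For such $z$, using $\omega^2-1\ge\omega^2/2$,
$$e^{\sigma^2/2}\bar\vartheta A_\sigma''(z)\le\sigma^{-1}e^{-u^2/(4\sigma^2)}\cdot e^{-u^2/(4\sigma^2)-\omega^2\sigma^2/4}\le u^{-1}e^{-u\omega/2}=\tfrac14.$$
Since $\cos1>1/2$, we get $F_\vartheta''\le-\alpha$ on $[-u,1]$. The maximizer $X(\vartheta,c)$ is therefore unique. Adding the first-order optimality conditions of two such problems, and using $|A_\sigma'|\le1$, gives
$$|X(\vartheta,c)-X(\vartheta',c')|\le\frac{\lambda|c-c'|+|\vartheta-\vartheta'|}{\lambda+\alpha}.$$
Now $x_+=X(\vartheta_+,m_1)$, and by symmetry $x_-=-X(\vartheta_-,-m_1)$. With (12),
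$$\Big|\frac{x_++x_-}2\Big|\le\frac{2\lambda u+2u\alpha}{2(\lambda+\alpha)}=u.$$
So the averaged mean stays in $\mathcal U$.

*The gap.* We have $A_\sigma(z)\le|z|+\sigma$ and $\sigma\bar\vartheta\le1/\omega$. Hence $\phi_\pm\le1+3u+1/\omega\le1.07$ on $\mathcal U$ for every $\sigma$. On the other hand, $g_\pm(1,0)\ge\cos1+1-2u\ge1.5$. The error is at least $0.43\gamma H/4\ge\gamma H/10$.

**Part (b).** Let $B_w(x)=e^{-x^2/(2w^2)}$, $w=0.02$ and $c_\pm=\pm0.1$. For $\xi\in(0,1/2]$ and a small absolute constant $v>0$, define
$$g_\pm(a)=B_w(a-c_\pm)+\tfrac34B_v(a-1),\qquad p_\pm=\xi g_\pm.$$
Each client prefers its own peak, while the best shared action is near $1$. The ratio $\kappa/(\gamma H\xi)$ is a constant in $[0.99,1]$, so every $\kappa\le\gamma H/3$ is attained.

With $W^2=w^2+\sigma^2$ and $V^2=v^2+\sigma^2$,
$$\phi_\pm(x)=\frac wWB_W(x-c_\pm)+\frac{3v}{4V}B_V(x-1).$$
On $[1/5,1]$, the derivative of the first term is at most $-c_0(1+\sigma)^{-3}$, where $c_0=0.1\,wB_w(1.1)$. The derivative of the second is at most $vV^{-3}B_V(1-x)$. If $x\le1/2$ or $\sigma\ge w/2$, this is at most $C_0v(1+\sigma)^{-3}$ for an absolute constant $C_0$.

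Take $v<c_0/C_0$. Then $\phi_\pm$ is strictly decreasing on $[1/5,1/2]$, and on all of $[1/5,1]$ when $\sigma\ge w/2$.

Let $m\le1/5$. By this monotonicity, a maximizer $x>1/5$ of (11) would require $\sigma<w/2$ and $x>1/2$. In that case $\phi_\pm(x)<0.76$ and $\phi_\pm(c_\pm)\ge2/\sqrt5>0.76$. Also $|c_\pm-m|\le|x-m|$, because $c_\pm<x$ and $m\le(c_\pm+x)/2$. So $c_\pm$ is strictly better than $x$, a contradiction. Every client therefore stays in $[-1,1/5]$, and so does every convex combination of their means.

On this interval, the first terms of $\phi_+$ and $\phi_-$ average to at most $(1+B_w(0.1))/2<0.51$. The second term is at most $v\sup_{V>0}V^{-1}B_V(0.8)\le0.01$ for small $v$. Since $g_\pm(1)\ge3/4$, the error is at least $0.23\gamma H\xi\ge\kappa/5$.

**Part (c).** We use Razborov's theorem [17]. Two parties hold subsets of $[M]$ with at most one common element. Deciding whether the sets intersect, with error probability at most $1/3$, requires $\Omega(M)$ bits, even with shared randomness.

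Let $J=\lfloor L_0/\kappa_0\rfloor$ and $M=J^d$. Divide $\mathcal M$ into $M$ equal cubes with centers $a_i$, and put $\varphi_i(a)=(1-J\|a-a_i\|_2)_+$. These functions are positive on disjoint sets. Given $S_\pm\subseteq[M]$, set
$$p_\pm=\frac{\kappa_0}{\gamma H}\sum_{i\in S_\pm}\varphi_i.$$
The action values are $L_0$-Lipschitz, and $\kappa\le\kappa_0$.

If $S_+\cap S_-=\{i\}$, then $\eta^\star=\kappa_0$ and
$$\eta(\pi)\le\frac{\kappa_0}2\big(1+\mathbb E_{\pi(\cdot|s_0)}\varphi_i\big).$$
An error below $\kappa_0/4$ thus forces $\mathbb E_{\pi(\cdot|s_0)}\varphi_i>1/2$, and at most one index has this property.

The two parties simulate the protocol by exchanging their uploads, and both compute the output policy. If it has such an index, they check with two more bits whether the index lies in both sets. Otherwise they answer "disjoint". This decides the problem with $2TB+2$ bits, so $TB=\Omega(J^d)$. ∎
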